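# Optimal Approximation of Marginal MAP with Chained Parity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing reduces Marginal MAP to optimization over several replicates of the model. For a problem with $m$ decision variables, Xue et al. obtained an approximation factor of 16 or more in this way. Fremont, Rabe and Seshia reached any factor $1+\epsilon$, using polynomially many oracle calls and parity constraints that range over all replicates at once. We propose $\mathtt{XOR\_Chain}$, which achieves any factor $\rho>1$ with one optimization query on $\lceil (m+O(1))/\log_2\rho\rceil$ replicates, at constant confidence and for arbitrary non-negative weights. Each parity constraint involves one replicate and logarithmically many additional bits. We prove that this number of replicates is optimal, including its leading constant, among black-box algorithms that make $2^{o(m)}$ adaptive calls. More generally, we determine the optimal number of calls up to an absolute constant, for every number of replicates, approximation factor and small failure probability.

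## 1 Introduction

A Marginal MAP (MMAP) query maximizes over $m$ decision variables a quantity that is itself a sum over $n$ hidden variables. Such queries occur whenever a choice must be made before uncertainty is resolved, for instance in network design and in prediction with latent variables. The exact problem is $\mathrm{NP}^{\mathrm{PP}}$-complete [2]. However, random hashing approximates sums with an NP oracle [3, 4], and two approaches extend this to MMAP.

The first approach is voting. The $\mathtt{XOR\_MMAP}$ algorithm of Xue et al. [1] places independent parity constraints on $T$ replicates of the model, and searches for a decision that satisfies a majority of them. Their main theorem gives a $2^{2c}$-approximation of the optimal value, with failure probability $\delta$, when $T\ge (m\ln 2+\ln(n/\delta))/\alpha^*(c)$. Here $c\ge2$ is an integer and $\alpha^*(c)$ is a constant. The factor 16 requires more than $111m$ replicates, and weights cost a further factor 3. Later work extends hashing to several counting constraints and objectives [5, 6].

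The second approach is powering. The $\mathtt{MaxCount}$ algorithm of Fremont, Rabe and Seshia [7] samples from a product of $O(m/\epsilon)$ replicates and attains the factor $1+\epsilon$. An arbitrarily good factor is therefore already known. The price is that hashing acts on the whole product, so the replicates no longer separate once the decision is fixed. One can also vote over products of $\Theta(1/\epsilon)$ replicates, but each hash then still spans $\Theta(n/\epsilon)$ variables.

We propose a third approach, $\mathtt{XOR\_Chain}$, in which consecutive replicates share a short state. It keeps the parity constraints local, needs one optimization query, and handles weights without loss. The table compares the guarantees for constant $\delta$ and $\epsilon\le 1/2$.

| Method | Factor | Replicates | Oracle calls | Inputs of one hash |
|---|---|---|---|---|
| Voting [1] | $\ge16$ | $O(m+\log n)$ | $O(\log n)$ optimizations | $n$ |
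| Voting over products | $1+\epsilon$ | $O((m+\log\frac n\epsilon)/\epsilon)$ | $O(\log\frac n\epsilon)$ optimizations | $\Theta(n/\epsilon)$ |
| Powering [7] | $1+\epsilon$ | $O(m/\epsilon)$ | polynomially many NP calls | $\Theta(mn/\epsilon)$ |
| **This paper** | $1+\epsilon$ | $\frac{m+O(1)}{\log_2(1+\epsilon)}$ | **1** optimization | $n+O(\log\frac m\epsilon)$ |

We also settle how far additional calls can substitute for replicates. With $T$ replicates per query, the optimal expected number of calls for a $\rho$-approximation is $\Theta(Q^*)$, where

$$
Q^*=1+\frac{\ln(1/\delta)}{\ln\bigl(1+\psi(\rho^T)/2^m\bigr)},\qquad \psi(R)=R-1-\ln R. \tag{1}
$$

The lower bound assumes that $\delta\le1/16$ and that $n$ is at least logarithmic in the other parameters. It covers all algorithms that treat the model as a black box, including those in the table. Some such restriction is needed, since no oracle would be required if $\mathrm P=\mathrm{NP}$.

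The closest earlier lower bounds show that black-box simulations of Merlin–Arthur games by AM or PP machines need quadratic overhead [8, 9, 10]. They concern a constant gap and do not give a trade-off for adaptive optimization queries. Lower bounds on the number of calls for plain counting with one replicate appear in [3, 11].

Our proofs borrow several ideas. The chain resembles a random trellis code [12], and dividing a weight by a random number is the idea of priority sampling [13]. The trade-off algorithm uses an order-statistic estimator [14] and a noisy tournament [15]. The lower bound combines the change of measure used for bandits [16] with a variance estimate in the spirit of Ginibre's inequality for hard-core systems [17] (see also [18]).

## 2 Preliminaries

**Problem Definition** Let $m,n\ge1$, $\mathcal A=\{0,1\}^m$, $\mathcal X=\{0,1\}^n$ and $w:\mathcal A\times\mathcal X\to\mathbb R_{\ge0}$. We call $a\in\mathcal A$ a strategy, and write

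$$
\#w(a)=\sum_{x\in\mathcal X}w(a,x),\qquad \mathrm{OPT}=\max_{a\in\mathcal A}\#w(a).
$$

For $\rho>1$, a *$\rho$-approximation* is a pair $(\hat a,L)$ such that

$$
L\le \#w(\hat a)\le \mathrm{OPT}\le\rho L .
$$

It supplies both a near-optimal strategy and an interval containing the optimum.

**Queries with $T$ Replicates** A query has a finite non-empty domain, each element of which names $T$ points of $\mathcal A\times\mathcal X$. The objective is any function of the element and of the values of $w$ at these points, with $-\infty$ denoting infeasibility. The oracle returns a maximizer together with its $T$ values, and breaks ties by an order that the caller supplies. This includes satisfiability queries on $T$ copies of a formula with arbitrary auxiliary variables and side constraints. A *black-box algorithm* accesses $w$ only through such queries and halts with probability one. Its own computation is unrestricted.

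**Hashing** For a uniformly random binary matrix $A$ and vector $b$, the values of $h(y)=Ay+b \bmod 2$ are uniform and pairwise independent. Each output bit is defined by one parity constraint. We identify bit strings with non-negative integers.

## 3 XOR_Chain Algorithm

### 3.1 Single-Query Case

Let $k\ge16$ be a power of two, and set

$$
t=2^{\lceil\log_2T\rceil},\qquad P=kt,\qquad D=kt^2=2^d .
$$

A *chain* is a sequence $\mathbf c=(s_0,x^{(1)},s_1,\dots,x^{(T)},s_T)$. Each $x^{(i)}$ lies in $\mathcal X$, and each *state* $s_i$ lies in $\{0,\dots,D-1\}$. The two end states are restricted to $s_0,s_T<P$.

> **Algorithm 1:** $\mathtt{XOR\_Chain}(w,B,T,k)$, for non-empty $B\subseteq\mathcal A$
>
> 1. Draw independent hash functions $h_1,\dots,h_T:\{0,1\}^{n+2d}\to\{0,1\}^{n+2d}$.
> 2. Ask the oracle to maximize, over $a\in B$ and chains $\mathbf c$,
> $$\mathrm{val}(a,\mathbf c)=\min_{1\le i\le T}\ \frac{2^{n+d}\,w(a,x^{(i)})}{1+h_i(s_{i-1},x^{(i)},s_i)}. \tag{2}$$
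> 3. Return the maximizing strategy $\hat a$ and the maximum value $U$.

**Theorem 3.1.** *Let $\rho>1$ and $0<\delta\le1/2$, and let $k$ be the power of two in $[12/\delta,24/\delta)$. Suppose*

$$
T\ \ge\ \frac{m+\log_2(48/\delta^2)}{\log_2\rho}.
$$

*Then with probability at least $1-\delta$, the output of $\mathtt{XOR\_Chain}(w,\mathcal A,T,k)$ gives a $\rho$-approximation $(\hat a,U/\rho)$. The algorithm makes one query, and its states have $d<\log_2(96T^2/\delta)$ bits.*

For constant $\delta$, the factor 16 thus needs only $m/4+O(1)$ replicates.

The idea is as follows. Fix $a$ and a level $\lambda>0$. Call a triple $(s,x,s')$ *open* in layer $i$ if its ratio in (2) is at least $\lambda$. On average, about $\#w(a)/\lambda$ open triples leave each state, so the number of open paths is multiplied by this factor in every layer. At level $\lambda=\mathrm{OPT}$, the paths of an optimal strategy keep their number, while those of a strategy worse by a factor $\rho$ decay like $\rho^{-T}$. This outweighs the $2^m$ strategies as soon as $\rho^T\gg2^m$. We use many more than $T$ starting states so that the paths do not die out by chance, and still more interior states so that they do not merge too often.

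**Lemma 3.2.** *Fix $a$ and $\lambda>0$, and let $\theta=(\#w(a)/\lambda)^T$. The number $C$ of chains with $\mathrm{val}(a,\mathbf c)\ge\lambda$ satisfies:*

- $\mathbb E C\le k\theta$.
- *If $\theta\le2$, then $\mathbb EC\ge k\theta-2$ and $\operatorname{Var}C\le4k\max(\theta,\theta^2)$.*

*Proof.* **Claim 1:** A triple $(s,x,s')$ is open with probability

$$
q(x)=\min\bigl\{1,\ 2^{-n-2d}\lfloor 2^{n+d}w(a,x)/\lambda\rfloor\bigr\}.
$$

Put $\mu=D\sum_xq(x)$, so that $\mu\le\#w(a)/\lambda=\theta^{1/T}$. Let $M_i(s,s')$ count the $x$ for which $(s,x,s')$ is open in layer $i$. Its mean is $\mu/D$, and

$$
C=\sum_{s_0,\dots,s_T}\ \prod_{i=1}^TM_i(s_{i-1},s_i).
$$

The layers are independent and $P^2/D=k$. Hence $\mathbb EC=P^2D^{T-1}(\mu/D)^T=k\mu^T\le k\theta$.

**Claim 2:** Now $w(a,x)/\lambda\le2\le D$, so the truncation at 1 in $q(x)$ has no effect. Rounding loses at most $2^{-n-2d}$ for each $x$, which gives $\mu\ge\theta^{1/T}-1/D$. Therefore

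$$
\theta-\mu^T\le T\theta^{(T-1)/T}/D\le 2T/D\le2/k,
$$

and $\mathbb EC\ge k\theta-2$.

For the variance we may assume $\mu>0$. Let $e,e'$ be pairs of states. By pairwise independence, $\mathbb E[M_i(e)M_i(e')]$ equals $(\mu/D)^2$ if $e\ne e'$, and is at most $(\mu/D)^2+\mu/D$ if $e=e'$. For two independent, uniformly random admissible state sequences $s,s'$, we obtain

$$
\frac{\mathbb E[C^2]}{(\mathbb EC)^2}\le\mathbb E_{s,s'}\prod_{i=1}^T\Bigl(1+\frac D\mu\,\mathbf 1[s_{i-1}=s'_{i-1},\ s_i=s'_i]\Bigr).
$$

Expand the product as a sum over $I\subseteq\{1,\dots,T\}$, and split each $I$ into maximal intervals. An interval $J=\{i,\dots,j\}$ requires agreement at the $|J|+1$ positions $i-1,\dots,j$. Distinct maximal intervals involve disjoint positions. The term of $I$ is therefore $\mu^{-|I|}\prod_J\beta(J)$, where

$$
\beta(J)=\begin{cases}1/D&\text{if } i>1\text{ and }j<T,\\ D/P^2=1/k&\text{if } i=1\text{ and }j=T,\\ 1/P&\text{otherwise.}\end{cases}
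$$

Summing over all intervals in $\{1,\dots,T\}$ gives

$$
\sum_J\beta(J)\le\frac{T^2}{2D}+\frac1k+\frac{2T}P\le\frac{3.5}k .
$$

The empty set contributes 1. Since $\mu^{-|I|}\le\max(1,\mu^{-T})$, the remaining terms give

$$
\frac{\operatorname{Var}C}{(\mathbb EC)^2}\le\max(1,\mu^{-T})\Bigl(\prod_J(1+\beta(J))-1\Bigr)\le\max(1,\mu^{-T})\,(e^{3.5/k}-1).
$$

For $k\ge16$ the last factor is at most $4/k$. Thus $\operatorname{Var}C\le4k\max(\mu^T,\mu^{2T})$, and $\mu^T\le\theta$ finishes the proof. ∎

From now on we write $z(a)=\#w(a)^T$.

**Lemma 3.3.** *Let $0<\eta\le1/2$, and let $k$ be the power of two in $[12/\eta,24/\eta)$. With probability at least $1-\eta$, the output of $\mathtt{XOR\_Chain}(w,B,T,k)$ satisfies*

$$
\frac{\eta^2}{48|B|}\,U^T\le z(\hat a)\le\max_{a\in B}z(a)\le U^T .
$$

*Proof.* If $z(a)=0$, then every chain has value 0 for $a$. So the claim is trivial when $z$ vanishes on $B$. Otherwise, apply Lemma 3.2 to a best strategy $a^*\in B$ with $\lambda=\#w(a^*)$, so that $\theta=1$. Chebyshev's inequality gives

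$$
\Pr[U<\#w(a^*)]\le\Pr[C=0]\le\frac{4k}{(k-2)^2}\le\frac6k\le\frac\eta2 .
$$

Next take $\theta=\eta^2/(48|B|)$. For each $a\in B$ with $z(a)>0$, Markov's inequality shows that some chain has $\mathrm{val}(a,\mathbf c)^T\ge z(a)/\theta$ with probability at most $k\theta\le\eta/(2|B|)$. By a union bound, with probability at least $1-\eta$ none of these failures occurs. Then $U>0$, so $z(\hat a)>0$ and $U^T<z(\hat a)/\theta$. ∎

*Proof (Theorem 3.1).* Apply Lemma 3.3 with $B=\mathcal A$ and $\eta=\delta$. The hypothesis on $T$ says that $\rho^T\ge48\cdot2^m/\delta^2$. Taking $T$-th roots gives $U/\rho\le\#w(\hat a)\le\mathrm{OPT}\le U$. Finally, $D=kt^2<96T^2/\delta$. ∎

**Implementation** The query maximizes $\lambda$ subject to

$$
y^{(i)}=h_i(s_{i-1},x^{(i)},s_i),\qquad 2^{n+d}w(a,x^{(i)})\ge\lambda(1+y^{(i)}),\qquad i=1,\dots,T.
$$

This is an NP optimization problem when $w$ has rational values computable in polynomial time. Each parity constraint has at most $n+2d+1$ variables. For fixed $a$, the query is a widest-path problem whose edge weights come from at most $TD^2$ optimizations over a single replicate.

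For binary $w$, a SAT solver suffices. Binary search finds the largest feasible $\lambda\in\{2^{j/T}:0\le j\le Tn\}$, with a witness, in $\lceil\log_2(Tn+2)\rceil$ calls. On the good event in the proof of Lemma 3.3, we have $\mathrm{OPT}^T\le2\lambda^T$, or $\mathrm{OPT}=0$ if no level is feasible. The approximation guarantee of Theorem 3.1 thus holds with 96 in place of 48.

### 3.2 Extension to Any Number of Replicates

A solver may be unable to handle as many replicates as Theorem 3.1 asks for. We can then keep the same accuracy by making more calls.

**Theorem 3.4.** *For all $T\ge1$, $\rho>1$ and $0<\delta\le1/2$, there is an algorithm that returns a $\rho$-approximation with probability at least $1-\delta$ and makes $O(Q^*)$ calls in expectation, with $Q^*$ as in (1). The implied constant is absolute. Every call has the form (2), possibly with some chains excluded.*

The algorithm runs $\mathtt{XOR\_Chain}$ on subcubes of $\mathcal A$ and holds a tournament among the winners. The proof is in the Appendix. For constant $\delta$ and $\rho=1+\epsilon\le2$, the bound has three regimes:

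$$
Q^*\asymp\begin{cases}2^m/(T\epsilon)^2&\text{if }\rho^T\le2,\\ 2^m/\rho^T&\text{if }2\le\rho^T\le2^m,\\ 1&\text{if }\rho^T\ge2^m.\end{cases}
$$

## 4 Lower Bound

We now show that both theorems are optimal, already for binary $w$.

**Theorem 4.1.** *Let $T\ge1$, $\rho>1$, $0<\delta\le1/16$ and $\xi=\min(1/T,\ln\rho)/10$. Assume that $2^n\ge36\rho^2T\xi^{-2}\ln(2^{m+1}/\delta)$. Consider a black-box algorithm with $T$ replicates per query. Suppose that on every binary $w$ it makes at most $Q$ calls in expectation, and succeeds at its task with probability at least $1-\delta$.*

- *If the task is to find $\hat a$ with $\#w(\hat a)\ge\mathrm{OPT}/\rho$, or if it is to find $L$ with $L\le\mathrm{OPT}\le\rho L$, then*
$$Q\ge\frac{2^m\ln(1/\delta)}{128\,\psi(\rho^T)}.$$
- *For the second task, and hence for $\rho$-approximation, $Q\ge Q^*/200$.*

At $\delta=1/16$, the first claim and $\psi(R)\le R$ give

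$$
T\log_2\rho\ \ge\ m-\log_2Q-6,
$$

whereas one query suffices when $T\log_2\rho\ge m+14$. So even $2^{o(m)}$ adaptive calls cannot improve the leading constant of Theorem 3.1.

We identify $w$ with its support $W\subseteq\mathcal A\times\mathcal X$. Under the reference law $\mathbb P_0$, each point belongs to $W$ independently with probability $p$. The algorithm must notice when one row $\{a\}\times\mathcal X$ is made denser. The difficulty is that one answer rules out exponentially many configurations, which leaves the unseen points dependent. We handle all of this negative information at once with the following lemma.

**Lemma 4.2.** *Let $\mathcal H$ be a family of non-empty subsets of a finite set $V$, each of size at most $T$. Call $W\subseteq V$ free if it contains no member of $\mathcal H$, and call $v$ blocked if $W\cup\{v\}$ is not free. For a random subset $W$ of density $p\in(0,1)$, let $\pi(p)$ be the probability that $W$ is free. Let $u(p)$ be the expected number of blocked points, given that $W$ is free. Then:*

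- $(\ln\pi)'(p)=-u(p)/(1-p)$.
- *$u(p)/p^{T-1}$ is non-increasing.*

*Proof.* All expectations are conditional on $W$ being free. Let $b_v$ indicate that $v$ is blocked, and let $b=b(W)=\sum_vb_v$. The set $W\setminus\{v\}$ determines $b_v$, and given this set, $v\in W$ has probability $p(1-b_v)$. So $g_v=\mathbf 1[v\in W]-p(1-b_v)$ has mean zero, and

$$
|W|=\sum_vg_v+p|V|-pb .
$$

**Claim 1:** Differentiation gives $p(1-p)(\ln\pi)'=\mathbb E|W|-p|V|=-pu$.

**Claim 2:** The conditional law is proportional to $(p/(1-p))^{|W|}$ on free sets. Therefore

$$
p(1-p)u'=\operatorname{Cov}(b,|W|)=\sum_v\mathbb E[b\,g_v]-p\operatorname{Var}b\le\sum_v\mathbb E[b\,g_v].
$$

Conditioning on $W\setminus\{v\}$ shows that

$$
\mathbb E[b\,g_v]=(1-p)\,\mathbb E\bigl[\mathbf 1[v\in W]\,\bigl(b(W)-b(W\setminus\{v\})\bigr)\bigr].
$$

If $y$ is blocked, there is $e\in\mathcal H$ with $y\in e\subseteq W\cup\{y\}$. Deleting $v\in W$ can unblock $y$ only if $v\in e\setminus\{y\}$. Hence

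$$
\sum_{v\in W}\bigl(b(W)-b(W\setminus\{v\})\bigr)\le(T-1)\,b(W).
$$

It follows that $pu'\le(T-1)u$, which is the claim. ∎

A *tester* adaptively asks questions "is $S\subseteq W$?" with $|S|\le T$. A point is *exposed* once it belongs to a set that received the answer yes. Let $F$ denote the final set of exposed points. The next lemma bounds what a tester learns in terms of $F$ alone, however many answers are no.

**Lemma 4.3.** *Obtain $\mathbb P_1$ from $\mathbb P_0$ by changing the density on a set $V$ to $rp\in(0,1)$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ between the induced laws of a tester's coins and answers. Then:*

- *If $r\le1$, then $\mathrm{KL}\le\mathbb E_0|F\cap V|\cdot\ln(1/r)$.*
- *If $r\ge1$, then $\mathrm{KL}\le\mathbb E_0|F\cap V|\cdot\dfrac{\psi(r^T)}{T(1-rp)}$.*

*Proof.* Revealing $W\setminus V$ can only increase the divergence. This set and the coins have the same law under both measures, so it suffices to prove the bounds with both fixed. Each question then either has a fixed answer or is a question about $S\cap V$. We may thus assume that the tester is deterministic and that $V$ is the whole ground set.

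Consider a possible answer sequence $\tau$ with exposed set $F$. It occurs exactly when $F\subseteq W$ and $W\setminus F$ contains none of the non-empty sets $S\setminus F$, where $S$ ranges over the questions answered no. At density $y$ its probability is therefore $y^{|F|}\pi_\tau(y)$, where $\pi_\tau$ and $u_\tau$ are as in Lemma 4.2 on the ground set $V\setminus F$. Consequently

$$
\mathrm{KL}=\mathbb E_0\int_p^{rp}\Bigl(\frac{u_\tau(y)}{1-y}-\frac{|F|}y\Bigr)dy. \tag{3}
$$

**Claim 1:** This follows from (3) and $u_\tau\ge0$.

**Claim 2:** The probabilities of the finitely many sequences $\tau$ sum to one at every density. Differentiating this identity at $p$ gives $\mathbb E_0u_\tau(p)=\frac{1-p}p\,\mathbb E_0|F|$. By Lemma 4.2, $u_\tau(sp)\le s^{T-1}u_\tau(p)$ for $s\ge1$. Substituting $y=sp$ in (3) yields

$$
\mathrm{KL}\le\mathbb E_0|F|\int_1^r\frac{(1-p)s^T-(1-sp)}{1-sp}\,\frac{ds}s\le\frac{\mathbb E_0|F|}{1-rp}\int_1^r(s^T-1)\frac{ds}s .
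$$

The last integral equals $\psi(r^T)/T$. ∎

**Lemma 4.4.** *Suppose $Tp\le1/2$. A black-box algorithm that makes at most $Q$ calls in expectation under $\mathbb P_0$ can be simulated exactly, on all binary inputs, by a tester with $\mathbb E_0|F|\le2TQ$.*

*Proof.* For a given query, list all pairs consisting of a domain element and an assignment of binary values to the points it names. Sort them by decreasing objective, using the caller's order for ties. Each pair asserts that $S^+\subseteq W$ and $S^-\cap W=\emptyset$, for disjoint sets with $|S^+|+|S^-|\le T$. The oracle returns the first true pair.

The tester scans this list. It skips a pair if $S^-$ contains an exposed point, and otherwise asks about $S^+$. The answer yes starts an *attempt*, in which the tester asks about each point of $S^-$. If all these answers are no, the attempt succeeds and the query is answered. Otherwise the scan continues.

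An attempt exposes at most $T$ points, counting $S^+$, and no other step exposes any. Deleting an unexposed point from $W$ preserves all earlier answers. So, given the history, such a point lies in $W$ with probability at most $p$. Each attempt therefore succeeds with conditional probability at least $1-Tp\ge1/2$. There is one successful attempt per call, so the expected number of attempts is at most $2Q$. ∎

*Proof (Theorem 4.1).* Set $p=1/(3\rho T)$, $N=p2^n$ and $R=\rho^T$. For $1\le r\le\rho e^{2\xi}$, obtain $\mathbb P_{a,r}$ from $\mathbb P_0$ by giving row $a$ the density $rp$, which is below $1/2$. All divergences below refer to the tester of Lemma 4.4. The rows are disjoint, so Lemma 4.3 gives

$$
\sum_{a}\mathrm{KL}(\mathbb P_0\|\mathbb P_{a,r})\le4\,\psi(r^T)\,Q. \tag{4}
$$

Every density used in this proof is at least $p/\rho$. Hence every row count has mean at least $12\xi^{-2}\ln(2^{m+1}/\delta)$. Apply the Chernoff bound with relative deviation $\xi/2$, and a union bound over the rows. With probability at least $1-\delta$, every row count lies strictly between $e^{-\xi}$ and $e^\xi$ times its mean. Call such an instance *typical*. An event that implies a wrong output on typical instances has probability at most $2\delta$.

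If an event determined by the output has probability at least $1/2$ under $\mathbb P_0$ and at most $2\delta$ under a law $\mathbb P'$, then data processing gives

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P')\ge\tfrac12\ln\tfrac1{2\delta}-\ln2\ge\tfrac18\ln\tfrac1\delta. \tag{5}
$$

**Claim 1:** Take $r=\rho e^{2\xi}$. In a typical instance of $\mathbb P_{a,r}$, row $a$ has count above $\rho e^\xi N$, and all other rows have count below $e^\xi N$. For the first task, use the event $\hat a\ne a$. It has $\mathbb P_0$-probability at least $1/2$ for all but at most one $a$. For the second task, use the event $L\le e^\xi N$, which has $\mathbb P_0$-probability at least $1-2\delta$. In either case (5) applies to at least $2^{m-1}$ rows, so (4) gives

$$
2^{m-1}\cdot\tfrac18\ln\tfrac1\delta\le4\,\psi(r^T)\,Q .
$$

We have $\psi(e^x)=x^2\int_0^1(1-v)e^{vx}\,dv$ and $\ln r^T=\ln R+\min(1,\ln R)/5$. Thus $\psi(r^T)\le(6/5)^2e^{1/5}\psi(R)\le2\psi(R)$, and the claim follows.

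**Claim 2:** Put $\Lambda=\psi(R)/2^m$ and $X=\ln(1/\delta)/\ln(1+\Lambda)$, so that $Q^*=1+X$. No value $L$ is correct for both $w\equiv0$ and $w\equiv1$. The algorithm therefore stops without a call with probability at most $2\delta$, and $Q\ge7/8$. It remains to prove $Q\ge X/185$.

If $\Lambda\le1$, this follows from Claim 1 and $\ln(1+\Lambda)\ge\Lambda\ln2$. Suppose that $\Lambda>1$. Then $\rho_0=2^{m/T}$ is less than $\rho$. Consider the event $E=\{\rho L\le\rho_0e^\xi N\}$.

Case (i): $\mathbb P_0(E)\ge1/2$. Take $r=\rho_0e^{2\xi}$. For every $a$, the event $E$ implies $\rho L<\mathrm{OPT}$ on typical instances of $\mathbb P_{a,r}$. Since $\psi(r^T)\le e^{1/5}2^m$, inequalities (4) and (5) give $Q\ge\ln(1/\delta)/40\ge X/185$.

Case (ii): $\mathbb P_0(E)<1/2$. Lower the density of every row to $p\rho_0/\rho$. On typical instances of this law, the complement of $E$ implies $L>\mathrm{OPT}$. By (5) and Lemmas 4.3 and 4.4,

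$$
\tfrac18\ln\tfrac1\delta\le2TQ\ln(\rho/\rho_0)=2Q\ln(R/2^m).
$$

Because $R\le2\psi(R)+2$, we have $R/2^m\le2\Lambda+1\le(1+\Lambda)^2$. Hence $Q\ge X/32$. ∎

## 5 Conclusion

Passing a short state between replicates lets one optimization query approximate weighted Marginal MAP to any factor, with parity constraints that remain local. In the black-box model, its number of replicates has the best possible leading constant, and (1) describes the full trade-off between replicates and calls. Reductions that are substantially cheaper in these two resources must therefore exploit the structure of the model. Our results are theoretical: we have not tuned the constants in Theorem 3.4 or measured solver running times.

## References

[1] Y. Xue, Z. Li, S. Ermon, C. P. Gomes, B. Selman. Solving Marginal MAP problems with NP oracles and parity constraints. NIPS, 2016. arXiv:1610.02591.

[2] J. D. Park, A. Darwiche. Complexity results and approximation strategies for MAP explanations. JAIR, 2004.

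[3] L. Stockmeyer. The complexity of approximate counting. STOC, 1983.

[4] S. Ermon, C. P. Gomes, A. Sabharwal, B. Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. ICML, 2013.

[5] J. Li, N. Jiang, Y. Xue. Solving satisfiability modulo counting for symbolic and statistical AI integration with provable guarantees. AAAI, 2024.

[6] J. Li, N. Jiang, Y. Xue. Approximating Pareto frontiers in stochastic multi-objective optimization via hashing and randomization. arXiv:2604.01098, 2026.

[7] D. J. Fremont, M. N. Rabe, S. A. Seshia. Maximum model counting. AAAI, 2017.

[8] S. Diehl. Lower bounds for swapping Arthur and Merlin. RANDOM, 2007.

[9] T. Watson. Quadratic simulations of Merlin–Arthur games. ACM Transactions on Computation Theory, 2020.

[10] N. Vereshchagin. How much randomness is needed to convert MA protocols to AM protocols? ECCC TR22-060, 2022.

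[11] D. Chakraborty, S. Chakraborty, G. Kumar, K. S. Meel. Approximate model counting: is SAT oracle more powerful than NP oracle? arXiv:2306.10281, 2023.

[12] A. J. Viterbi, J. K. Omura. Trellis encoding of memoryless discrete-time sources with a fidelity criterion. IEEE Transactions on Information Theory, 1974.

[13] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. Journal of the ACM, 2007.

[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, L. Trevisan. Counting distinct elements in a data stream. RANDOM, 2002.

[15] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM Journal on Computing, 1994.

[16] S. Mannor, J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR, 2004.

[17] J. Ginibre. Rigorous lower bound on the compressibility of a classical system. Physics Letters A, 1967.

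[18] W. Zhang, K. Xu. On the variance fraction of the hard-core model on graphs with bounded maximum degree. arXiv:2604.01717, 2026.

## Appendix

Throughout, $R=\rho^T$, $\Lambda=\psi(R)/2^m$ and $z^*=\mathrm{OPT}^T$. To prove Theorem 3.4, it suffices to find $(a,\ell)$ with $\ell\le z(a)\le z^*\le R\ell$, and to return $(a,\ell^{1/T})$.

### Estimating a Fixed Strategy

**Lemma A.1.** *Let $a\in\mathcal A$ and $0<\gamma,\eta\le1/2$. With $O(\gamma^{-2}\ln(1/\eta))$ calls, one can compute $\hat z$ that lies in $[e^{-\gamma}z(a),e^\gamma z(a)]$ with probability at least $1-\eta$.*

*Proof.* Let $k$ be the power of two in $[512/\gamma^2,1024/\gamma^2)$. Draw the hashes once. Pose query (2) with $B=\{a\}$ a total of $k$ times, each time excluding the chains already returned. There are at least $P^2\ge k$ chains. Let $\hat z$ be the $T$-th power of the last value. If $z(a)=0$, then $\hat z=0$.

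Otherwise we use Lemma 3.2. The event $\hat z>e^\gamma z(a)$ implies $C\ge k$ at $\theta=e^{-\gamma}$, where $\mathbb EC\le k-k\gamma/2$. The event $\hat z<e^{-\gamma}z(a)$ implies $C<k$ at $\theta=e^\gamma\le2$, where $\mathbb EC\ge k+k\gamma-2\ge k+k\gamma/2$. In both cases $\operatorname{Var}C\le16k$, so each event has probability at most $64/(k\gamma^2)\le1/8$. The median of $O(\ln(1/\eta))$ independent estimates has the required confidence. ∎

We refer to $\gamma$ as the *accuracy* of the estimate.

### Raising the Confidence

Fix $G>1$ and $0<\eta\le1/8$. A *trial* outputs $(a,\ell)$, and is right if $\ell\le z(a)\le z^*\le R\ell/G^2$. A *check* of a given $a$ outputs $\hat z$, and is right if $z(a)/G\le\hat z\le Gz(a)$.

**Lemma A.2.** *Suppose that trials and checks each use at most $q$ calls and are right with probability at least $1-\eta$. Then a $\rho$-approximation can be found with probability at least $1-\delta$, using $O\bigl(q\,(1+\ln(1/\delta)/\ln(1/\eta))\bigr)$ calls in expectation.*

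*Proof.* In round $j=1,2,\dots$, let $r_j$ be the least odd positive integer with $(4\eta)^{r_j/2}\le\delta2^{-j-2}$. The left side bounds the probability that a majority of $r_j$ independent runs is wrong. The round has three steps.

1. Run $r_j$ trials, and let $\bar\ell$ be the median of their values $\ell$.
2. Among the $(r_j+1)/2$ trials with the largest values, choose one uniformly. Let $a$ be its strategy.
3. Let $\hat z$ be the median of $r_j$ checks of $a$. If $\hat z\ge\bar\ell/G$, stop and output $(a,\bar\ell/G^2)$.

If most trials are right, then some right trial has $\ell\le\bar\ell$, so $z^*\le R\bar\ell/G^2$. If most checks are right, then stopping implies $z(a)\ge\bar\ell/G^2$. The total error probability is thus at most $\sum_j2\delta2^{-j-2}\le\delta$.

The expected number of wrong trials is at most $\eta r_j$, so the chosen trial is wrong with probability at most $2\eta\le1/4$. If it is right, then $z(a)\ge\bar\ell$, and the round stops whenever most checks are right. Each round therefore stops with probability at least $1/2$. Since $\eta\le1/8$, we have $r_j=O\bigl(j+\ln(1/\delta)/\ln(1/\eta)\bigr)$. The expected cost is at most $\sum_j2^{1-j}\cdot2qr_j$, which gives the bound. ∎

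### Proof of Theorem 3.4

**Case (i): $R\ge2^{m+36}$.** Put $G=(R/2^m)^{1/3}\ge4096$ and $\eta=\sqrt{48/G}<1/8$. A trial applies Lemma 3.3 with $B=\mathcal A$ and outputs $(\hat a,U^T/(2^mG))$. It is right with probability at least $1-\eta$, because $2^mG=R/G^2$. A check applies the same lemma with $B=\{a\}$ and outputs $U^T$. Thus $q=1$, and

$$
\ln(1/\eta)\ge\tfrac14\ln G=\tfrac1{12}\ln(R/2^m)\ge\tfrac1{24}\ln(1+\Lambda).
$$

Lemma A.2 gives $O(Q^*)$ calls.

**Case (ii): $R<2^{m+36}$.** Put $\gamma=\min(1,\ln R)/5$, $G=e^\gamma$ and $\eta=1/8$. Lemma A.1 supplies a check with $O(\gamma^{-2})$ calls. A trial has three stages, each failing with probability at most $1/24$.

*Candidates.* We build a list of $K$ strategies, with $K$ a power of two, that contains some $a$ with $z^*\le Re^{-5\gamma}z(a)$. If $R<2^{36}$, list all of $\mathcal A$. This works because $Re^{-5\gamma}\ge1$. Otherwise let $j=\lfloor\log_2R\rfloor-36$, so that $0\le j<m$, and split $\mathcal A$ into $K=2^{m-j}$ subcubes of size $2^j$. Apply Lemma 3.3 to each subcube with failure probability $1/24$, and list the outputs. If the call on a fixed subcube containing an optimal strategy succeeds, its output $a$ satisfies

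$$
z^*\le48\cdot24^2\cdot2^jz(a)\le Re^{-1}z(a)=Re^{-5\gamma}z(a).
$$

*Tournament.* In round $i=1,\dots,\log_2K$, estimate every remaining candidate by Lemma A.1, with accuracy $\gamma/(4i^2)$ and failure probability $2^{-i}/48$. Pair the candidates in a fixed order, and keep the one with the larger estimate from each pair.

Only the pair containing a currently best candidate matters. If both of its estimates are right, the largest remaining value of $z$ falls by a factor of at most $e^{\gamma/(2i^2)}$. Hence, with probability at least $1-1/24$, the total loss is at most $e^\gamma$, and the winner $a$ satisfies $z^*\le Re^{-4\gamma}z(a)$. The number of calls is

$$
\sum_{i\ge1}K2^{1-i}\cdot O(i^5/\gamma^2)=O(K/\gamma^2).
$$

*Final estimate.* Compute a fresh estimate $\hat z$ of the winner, with accuracy $\gamma$ and failure probability $1/24$, and set $\ell=e^{-\gamma}\hat z$. Then $\ell\le z(a)\le e^{2\gamma}\ell$, so $z^*\le Re^{-2\gamma}\ell=R\ell/G^2$.

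The trial is thus right with probability at least $7/8$, and $q=O(K/\gamma^2)$. If $R<2^{36}$, then $K=2^m$ and $\psi(R)\le\frac12R\ln^2R=O(\gamma^2)$. If $R\ge2^{36}$, then $\gamma=1/5$ and $K\le2^{m+37}/R$. In both situations $q=O(1/\Lambda)$. Since $\ln(1+\Lambda)\le\Lambda$ and $\delta\le1/2$, Lemma A.2 gives $O(\ln(1/\delta)/\Lambda)=O(Q^*)$ calls. ∎
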